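\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cpop}{\mathit{cPoP}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Private Information Retrieval When Every File Has Its Own MDS Code: Nonlinear Schemes Approach Capacity for Almost All Codes over Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Efficient schemes for private information retrieval (PIR) from coded storage rely on the files sharing one code. We study systems in which each of $m$ files is stored under its own $(n,k)$ MDS code. Over large fields, and for almost all codes, this lack of coordination turns out to cost nothing. For every $\varepsilon>0$ we describe a family containing all but an $O(1/q)$ fraction of the codes over $GF(q)$. If the files use any codes from this family and the nodes do not collude, the optimal download per unit of requested data is within a factor $1+\varepsilon$ of the single-code optimum $\frac{1-R^m}{1-R}$, where $R=k/n$. This holds for every $m$. If $b\le n-k$ nodes collude and each file uses a Reed--Solomon code with its own generic evaluation points, the optimum is within $1+\varepsilon$ of $\frac{n}{n-k-b+1}$ as $m\to\infty$. Our schemes are not linear over $GF(q)$, and they cannot be. With enough files and codes from the same family, every linear scheme downloads about $k$ units or more. Even storing one code in all possible orders on the nodes forces a linear cost of at least $k/(6\sqrt n)$. Nonlinear PIR therefore beats linear PIR on MDS coded data by a factor that can grow linearly with $n$. An example with two codes shows that ``almost all'' cannot be replaced by ``all'', whatever scheme is used.
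\end{abstract}

\section{Introduction}

Suppose that many people place files in a peer-to-peer distributed storage system (DSS) with $n$ nodes. Each owner encodes a file with an $(n,k)$ MDS code and hands one fragment to each node. The owners do not consult one another. They may pick different generator matrices, or pick the same Reed--Solomon code and hand out the fragments in different orders. Later a user wants one of the files, and wants to hide its identity from any $b$ nodes that pool what they see. Does the data have to be re-encoded before this can be done cheaply?

Tajeddine, Gnilke and El Rouayheb \cite{TGR} asked whether the storage code and the private information retrieval (PIR) scheme must be designed together, and pointed to data that is already encoded as the practical reason to ask. They measured a scheme by its download per unit of requested data, the communication price of privacy (cPoP). For $b=1$ they reached $\cpop=1/(1-R)$, where $R=k/n$, with queries that do not depend on the generator matrix. Their scheme does need all files to have the \emph{same} generator matrix. A node adds up fragments of many files, and the unwanted part can be cancelled because a sum of codewords is a codeword. A sum of words from many different codes satisfies no parity check at all.

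We show that the sum can be replaced by another operation, with an output of almost the same length, which respects the parity checks of all the codes at once. Here is the simplest instance.

\begin{example}\label{ex:intro}
Let $n=4$, $k=2$ and $b=1$. File $\ell$ is a pair $(x_\ell,y_\ell)$ over $GF(2^s)$, and the four nodes hold
\[
x_\ell,\qquad y_\ell,\qquad x_\ell+y_\ell,\qquad x_\ell+\zeta_\ell y_\ell .
\]
The coefficient $\zeta_\ell$ changes from file to file. We assume only that each $\zeta_\ell$ has degree $s\ge2$ over $GF(2)$. To get file $f$, the user draws a uniform binary vector $\mathbf u$ of length $m$. As in \cite{TGR}, nodes $1,2$ receive $\mathbf u$ and nodes $3,4$ receive $\mathbf u+\be_f$, where $\be_f$ is a unit vector. Node $i$, with query $\mathbf c$ and fragments $Y_i^\ell$, returns the bits
\[
A_i(t)=\Tr\Big(\sum_\ell c_\ell\,\zeta_\ell^{\,t}\,Y_i^\ell\Big),\qquad t=0,\dots,s-1,
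\]
where $\Tr$ is the trace to $GF(2)$. Node $2$ also returns $A_2(s)$. For every file, multiplication by its own coefficient has become the same shift $t\mapsto t+1$. Hence
\begin{align*}
A_3(t)-A_1(t)-A_2(t)&=\Tr\big(\zeta_f^t(x_f+y_f)\big),\\
A_4(t)-A_1(t)-A_2(t+1)&=\Tr\big(\zeta_f^t(x_f+\zeta_fy_f)\big).
\end{align*}
The powers $1,\zeta_f,\dots,\zeta_f^{s-1}$ form a basis, so the user learns two fragments and thus the file. The price is $2+\frac1{2s}$, against $2$ for a single code. Over $GF(2^8)$ this serves any mixture of $240$ of the $254$ possible coefficients at price $33/16$.
\end{example}

\noindent{\em Replication-based PIR:} PIR goes back to Chor, Goldreich, Kushilevitz and Sudan \cite{CGKS}. Sun and Jafar found the optimal download for replicated data, with and without collusion \cite{SJ1,SJ2}, and linear schemes attain it. Nonlinear schemes are known to improve the tradeoff between storage and download for two files on two nodes, when the storage is designed together with the scheme \cite{SJmulti,TSC}.

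\noindent{\em Coded PIR:} Following \cite{CHY,TGR}, Banawan and Ulukus \cite{BU} proved that the optimal price for $m$ files under one MDS code, with $b=1$, is $\frac{1-R^m}{1-R}$. Schemes attaining it with short files appear in \cite{ZYQT,ZTSL}. For $b$ colluding nodes, \cite{TGR} gives the price $\frac{b+\delta k}{\delta}$ with $\delta=\lfloor\frac{n-b}{k}\rfloor$. The star product scheme of Freij-Hollanti, Gnilke, Hollanti and Karpuk \cite{FGHK} lowers this to $\frac{n}{n-k-b+1}$ for one generalized Reed--Solomon (GRS) code, a value conjectured to be optimal as $m\to\infty$. Converse bounds and improvements for finite $m$ are studied in \cite{SJ3,HFLH,STXZ,SZ}. In these works all files use one code. The closest model with several codes that we know is that of \cite{KGRS}, where files have different code rates but the codes lie inside one common MDS code.

\noindent{\em Interference alignment:} Our construction borrows three ideas. A large box of monomials is almost unchanged when multiplied by a variable. This is the basis of the alignment method of Cadambe and Jafar \cite{CJ}, of its version over the reals \cite{MOMK}, and of its use for node repair \cite{CJMRS}. Sending traces in place of field elements is familiar from Reed--Solomon repair \cite{GW}. In a prime field, the leading digits of multiples of an element can play the role of traces, as in the hidden number problem \cite{BV} and the nonlinear repair schemes of Con and Tamo \cite{CT}. What differs here is that each file evaluates the monomials at its own point. The number of variables, and with it the overhead, then depends neither on the number of files nor on the number of codes.

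\noindent{\em Contributions:} (i) For $b=1$ and every $m$, we approach the optimal price of \cite{BU} when the files use arbitrary generic MDS codes. Over a large field almost every code is generic. (ii) For every $b\le n-k$, we approach the price of \cite{FGHK} when the files use GRS codes with arbitrary generic evaluation points. This is optimal as $m\to\infty$. (iii) We prove that linear schemes fall far short on such systems. When most codes over a large field are in use, each by many files, the best linear price is $\frac{kn}{n-b}$ up to a factor of about $1+\frac1{n-b}$. This is the value $\frac{b+\delta k}{\delta}$ of \cite{TGR} without the rounding in $\delta$. (iv) We prove that some assumption on the codes is necessary, even for nonlinear schemes.

The general construction needs very large fields, and we make no claim about its computational cost.

\section{Model}\label{sec:model}

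\noindent{\em Distributed Storage Systems:} Let $\F=GF(q)$ have characteristic $p$, and write $[n]=\{1,\dots,n\}$. The files $X^1,\dots,X^m$ are independent and uniform in $\F^{\alpha\times k}$. Their rows are called stripes. File $\ell$ has a public $k\times n$ MDS generator matrix $\Lambda^\ell$ with columns $\lambda^\ell_1,\dots,\lambda^\ell_n$. Node $i$ stores
\[
Y_i=(Y_i^1,\dots,Y_i^m),\qquad Y_i^\ell=X^\ell\lambda_i^\ell\in\F^\alpha .
\]
For any set of $k$ nodes, the $km$ fragments they hold are independent and uniform, and determine all files. A scheme may choose $\alpha$, and our lower bounds hold for every $\alpha$. Logarithms and entropies are to base $q$, so a file has size $L=k\alpha$.

\noindent{\em PIR:} The wanted index $f$ is uniform on $[m]$. The user draws queries $Q=(Q_1,\dots,Q_n)$, with $(f,Q)$ independent of the files. Node $i$ returns a function $A_i$ of $(Q_i,Y_i)$, taking values in a finite set determined by $Q_i$. For all values of the files, $X^f$ must be determined by $f$, $Q$ and $A=(A_1,\dots,A_n)$. A set used as a subscript selects the corresponding nodes. Throughout, $1\le b\le n-k$ and
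\[
\tau=n-k-b+1 .
\]

\begin{definition}[Privacy]
A scheme is private against $b$ colluding nodes if $Q_T$ is independent of $f$ for every $T\subseteq[n]$ with $|T|=b$.
\end{definition}

\begin{definition}[cPoP]
Let $D_i$ be the expected logarithm of the size of the answer set of node $i$, and let $D=\sum_iD_i$. The price of the scheme is $\cpop=D/L$.
\end{definition}

By privacy, $D_i$ is unchanged when we condition on $f$. Hence a scheme gives a scheme of the same price for any subset of the files, by setting the other files to zero.

\begin{definition}[Linear scheme]
A scheme is linear if each $Q_i$ is a $\rho_i\times m\alpha$ matrix over $\F$ and $A_i=Q_iY_i$. The number of rows may be random, and $D_i=\E\rho_i$.
\end{definition}

This includes the linear schemes of \cite{TGR}.

\noindent{\em Generic codes:} Fix $\varepsilon>0$, and let $\Delta=\Delta(n,\varepsilon)$ be the least integer above $24n$ such that
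\begin{equation}\label{eq:Delta}
\Big(1+\frac n\Delta\Big)^{n^2}\Big(\frac{\log\Delta}{\log(\Delta/(24n))}+\frac1\Delta\Big)\le1+\varepsilon .
\end{equation}
It exists because the left side tends to $1$, and it does not depend on $q$, $m$ or $b$.

\begin{definition}\label{def:generic}
A point $\zeta\in\F^\nu$ is \emph{generic} if it is not a zero of any polynomial in $\Z[z_1,\dots,z_\nu]$ whose degree in each variable is less than $\Delta$, and whose coefficients have absolute value less than $\Delta$ and are not all divisible by $p$. An MDS code, or a generator matrix of it, is generic if the $k(n-k)$ entries of $P$ in its systematic generator matrix $[\,I\mid P\,]$ form a generic point.
\end{definition}

\begin{remark}\label{rem:count}
There are at most $(2\Delta)^{\Delta^\nu}$ such polynomials, and by the Schwartz--Zippel lemma each vanishes on at most a fraction $\nu\Delta/q$ of $\F^\nu$. A uniform $k\times n$ matrix fails to be MDS with probability at most $k\binom nk/q$, and given that its first $k$ columns are independent, $P$ is uniform. So all but an $O(1/q)$ fraction of $k\times n$ matrices generate generic MDS codes, and all but an $O(1/q)$ fraction of vectors in $\F^n$ are generic. The constants depend only on $n$ and $\varepsilon$. Genericity concerns one code at a time and imposes no relation between the codes of different files.
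\end{remark}

\section{Main Results}\label{sec:main}

The first two theorems determine the price of privacy up to the factor $1+\varepsilon$, the second one in the limit of many files. Their schemes are given in Sections~\ref{sec:b1} and~\ref{sec:b} and their lower bounds in Section~\ref{sec:converse}.

\begin{theorem}\label{th:one}
Let $b=1$ and $m\ge1$. If each file is stored under a generic $(n,k)$ MDS code, there is a PIR scheme with
\[
\cpop\le(1+\varepsilon)\,\frac{1-R^m}{1-R}.
\]
For any choice of MDS codes, every scheme has $\cpop\ge\frac{1-R^m}{1-R}$.
\end{theorem}

\begin{theorem}\label{th:two}
Let $1\le b\le n-k$ and $m\ge1$. If each file is stored under an $(n,k)$ GRS code whose vector of evaluation points is generic, there is a scheme private against $b$ colluding nodes with
\[
\cpop\le(1+\varepsilon)\,\frac{n}{n-k-b+1}.
\]
For any choice of MDS codes, every such scheme has $\cpop\ge\big(\frac{n-k-b+1}{n}+\frac km\big)^{-1}$.
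\end{theorem}

The hypothesis of Theorem~\ref{th:two} does not involve $b$, so the same stored data serves users who choose different values of $b$. The next theorem describes what linear schemes can do. Parts (i) and (ii) are proved in Section~\ref{sec:linear}, and part (iii) in the Appendix.

\begin{theorem}\label{th:linear}
The following hold over every finite field.
\begin{enumerate}
\item[(i)] Let $\mathcal G$ be a set of MDS generator matrices containing at least half of all $k\times n$ matrices. If the DSS has at least $m_0\ge1$ files under each matrix of $\mathcal G$, then every linear scheme private against $b$ colluding nodes has
\[
\cpop\ge k\Big(\frac{n-b+1}{n}+\frac{2k}{q}+\frac{k^2}{m_0}\Big)^{-1}.
\]
\item[(ii)] Let $\Lambda$ be any MDS generator matrix. If the DSS has a file under each of the $n!$ column permutations of $\Lambda$, then every linear scheme has $\cpop\ge k/(6\sqrt n)$, even for $b=1$.
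\item[(iii)] For any choice of MDS codes, some linear scheme private against $b$ colluding nodes has $\cpop=\frac{kn}{n-b}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:gap}
Fix $n,k,b,\varepsilon$ and let $q$ be any sufficiently large prime power, for instance a prime.
\begin{enumerate}
\item[(i)] There is an MDS coded DSS over $GF(q)$, with a code for each file, on which the price without collusion is at most $\frac{1+\varepsilon}{1-R}$, while every linear scheme pays at least $(1-\varepsilon)k$.
\item[(ii)] There is a DSS over $GF(q)$ that uses one Reed--Solomon code in different orders, on which the price against $b$ colluding nodes is at most $(1+\varepsilon)n/\tau$, while every linear scheme pays at least $k/(6\sqrt n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take $\mathcal G$ to be the generic MDS matrices and $m_0$ large, and apply Remark~\ref{rem:count} and Theorems~\ref{th:one} and~\ref{th:linear}(i). For (ii), take a generic point of $\F^n$. Its coordinates are distinct and all its permutations are generic, so Theorems~\ref{th:two} and~\ref{th:linear}(ii) apply.
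\end{proof}

At rate $1/2$, part (i) compares a price of about $2$ with a linear price of about $n/2$. By Theorems~\ref{th:one} and~\ref{th:linear}(iii), the ratio for $b=1$ never exceeds $\frac{n}{n-1}\cdot\frac{k(1-R)}{1-R^m}$, so this gap is essentially the largest possible. For $k=b=n/3$, part (ii) compares about $3$ with $\sqrt n/18$.

Finally, the assumption on the codes in Theorem~\ref{th:one} cannot be dropped, however large the field. The proof is in the Appendix.

\begin{theorem}\label{th:special}
Let $n=4$, $k=2$, $b=1$, let $q$ be odd and let $\zeta\in\F\setminus\{0,1,-1\}$. Suppose that half of the $m$ files are stored as $(x,y,x+y,x+\zeta y)$ and half as $(x,y,x+y,x-y)$. Then every scheme, linear or not, has $\cpop\ge20/(9+50/m)$.
\end{theorem}

The bound tends to $20/9$, whereas $1/(1-R)=2$. The price thus depends on the arithmetic of the code coefficients. A similar effect is known for interference channels with rational gains \cite{EO}.

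\section{Aligning the Interference of Different Codes}\label{sec:align}

The following lemma provides the substitute for the sum over files. Let $\nu\le n^2$. Let $\bH(z)$ be a matrix with $n$ columns, each entry of which is zero or, up to sign, a monomial in $z_1,\dots,z_\nu$ of degree at most $n$ in each variable. Put $w=\Delta^{\nu+1}$.

\begin{lemma}\label{lem:align}
Let $\zeta^1,\dots,\zeta^m\in\F^\nu$ be generic. There are a finite set $\mathcal A$ with $\log|\mathcal A|\le(1+\varepsilon)w$ and a map $\varphi:(\F^w)^m\to\mathcal A$ with the following property. Let $v_i=(v_i^1,\dots,v_i^m)\in(\F^w)^m$ for $i\in[n]$, and define the syndromes
\[
\sigma_a^\ell=\sum_{i=1}^n\bH_{a,i}(\zeta^\ell)\,v_i^\ell\in\F^w .
\]
If $\sigma_a^\ell=0$ for all rows $a$ and all $\ell\ne f$, then $f$ and $\varphi(v_1),\dots,\varphi(v_n)$ determine $\sigma_a^f$ for every $a$.
\end{lemma}

If all the $\zeta^\ell$ were equal, $\varphi(v)=\sum_\ell v^\ell$ would do. Note that $\varphi$ does not depend on $f$ and that the bound on $|\mathcal A|$ does not depend on $m$.

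Let $M$ be the set of monomials with all exponents less than $\Delta$, and $M^+$ the set with all exponents less than $\Delta+n$. Let $\Tr$ be the trace from $\F$ to $GF(p)$, and define the additive map
\[
\theta:\F\to\mathbb R/\Z,\qquad\theta(x)=\Tr(x)/p .
\]
Write $\|\cdot\|$ for the distance to $0$ in $\mathbb R/\Z$. To treat small and large characteristic together, set
\[
(B,B',\kappa)=\begin{cases}(p,\ p,\ 0)&\text{if }p\le\Delta,\\[2pt]
\big(\Delta,\ \Delta/(24n),\ n/\Delta\big)&\text{if }p>\Delta .\end{cases}
\]
In both cases $B'>1$, and rounding $\theta(x)$ to a nearest multiple of $1/B$ changes it by at most $\kappa/(2n)$.

\begin{lemma}\label{lem:small}
If $\zeta$ is generic and $y$ is uniform in $\F$, then
\[
\Pr\big[\,\|\theta(\mu(\zeta)y)\|\le\kappa\text{ for all }\mu\in M\,\big]\le(B')^{-|M|}.
\]
\end{lemma}

\begin{proof}
If $p\le\Delta$, genericity makes the elements $\mu(\zeta)$, $\mu\in M$, linearly independent over $GF(p)$. The trace form is nondegenerate, so the traces $\Tr(\mu(\zeta)y)$ are independent and uniform. The probability is $p^{-|M|}$.

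Let $p>\Delta$. Put $N=\lfloor\Delta/(6n)\rfloor+1$ and $\Psi(t)=\big|\sum_{j=0}^{N-1}e^{2\pi\mathrm ijt}\big|^2$. If $\|t\|\le n/\Delta$, each term of the sum has real part at least $\cos(\pi/3)$, so $\Psi(t)\ge N^2/4$. Expanding the product and using orthogonality of characters,
\[
\E\prod_{\mu\in M}\Psi\big(\theta(\mu(\zeta)y)\big)
=\#\Big\{j,j'\in\{0,\dots,N-1\}^M:\ \sum_{\mu}(j_\mu-j'_\mu)\mu(\zeta)=0\Big\}.
\]
Since $|j_\mu-j'_\mu|<\Delta<p$, genericity forces $j=j'$, and the count is $N^{|M|}$. By Markov's inequality the probability is at most $(4/N)^{|M|}\le(24n/\Delta)^{|M|}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:align}]
\emph{Multipliers.} Put $h=\lfloor w/(|M|\log B')\rfloor+1$, so that $q^w(B')^{-h|M|}<1$. Fix $\ell$ and choose $u_1^\ell,\dots,u_h^\ell\in\F^w$ independently and uniformly. For a fixed nonzero $x\in\F^w$, the inner products $\langle u_j^\ell,x\rangle$ are independent and uniform. By Lemma~\ref{lem:small} and a union bound over $x$, we can fix the $u_j^\ell$ so that
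\begin{equation}\label{eq:sep}
\big\|\theta\big(\mu(\zeta^\ell)\langle u_j^\ell,x\rangle\big)\big\|\le\kappa\ \text{ for all }\mu\in M,\ j\in[h]
\quad\Longrightarrow\quad x=0 .
\end{equation}

\emph{The map.} For $v\in(\F^w)^m$, $\mu\in M^+$ and $j\in[h]$, let
\[
S_{\mu,j}(v)=\sum_{\ell=1}^m\mu(\zeta^\ell)\,\langle u_j^\ell,v^\ell\rangle\in\F .
\]
Define $\varphi(v)$ to be the list of all $\theta(S_{\mu,j}(v))$, each rounded to a nearest multiple of $1/B$. The sum over files is computed exactly before rounding, so the error does not grow with $m$. Since $|M|=\Delta^\nu$ and $B\le q$, inequality \eqref{eq:Delta} gives
\[
\log|\mathcal A|=h|M^+|\log B
\le\frac{|M^+|}{|M|}\Big(w\frac{\log B}{\log B'}+|M|\Big)
=\Big(1+\frac n\Delta\Big)^\nu\Big(\frac{\log B}{\log B'}+\frac1\Delta\Big)w\le(1+\varepsilon)w .
\]

\emph{Recovery.} Fix a row $a$ and write $\bH_{a,i}=c_i\eta_i$, where $c_i\in\{0,1,-1\}$ and $\eta_i$ is a monomial, equal to $1$ if $c_i=0$. For $\mu\in M$ we have $\mu\eta_i\in M^+$, and
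\[
\sum_{i=1}^nc_i\,S_{\mu\eta_i,j}(v_i)=\sum_{\ell=1}^m\mu(\zeta^\ell)\langle u_j^\ell,\sigma_a^\ell\rangle=\mu(\zeta^f)\langle u_j^f,\sigma_a^f\rangle .
\]
The coefficients $c_i$ are integers and $\theta$ is additive. The same combination of the rounded values therefore gives $\theta(\mu(\zeta^f)\langle u_j^f,\sigma_a^f\rangle)$ with error at most $\kappa/2$, for all $\mu\in M$ and $j\in[h]$. If two vectors of $\F^w$ both fit these estimates to within $\kappa/2$, their difference satisfies the left side of \eqref{eq:sep} with $\ell=f$, and so is zero. Hence $\sigma_a^f$ is determined.
\end{proof}

\section{PIR Scheme Construction and Proof for $b=1$}\label{sec:b1}

\subsection{Construction}

Let $\nu=k(n-k)$, arrange the variables in a $k\times(n-k)$ matrix $P(z)$, and take
\[
\bH(z)=[\,-P(z)^T\mid I\,].
\]
Let $\zeta^\ell$ list the parity coefficients of the code of file $\ell$ in systematic form. Then $\bH(\zeta^\ell)$ is a parity check matrix of that code. Let $\varphi$ be the map of Lemma~\ref{lem:align}.

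The query pattern, with cyclic shifts and dummy blocks, follows the single-code schemes of \cite{ZYQT,ZTSL}. Take $\alpha=(n-k)w$ and split each file into blocks $0,\dots,n-k-1$ of $w$ stripes. Append $k$ dummy blocks equal to zero, so that blocks are indexed by $\Z_n$. Let $Y_i^\ell[s]\in\F^w$ be the fragment of block $s$ of file $\ell$ on node $i$.

The user draws $\mathbf r$ uniformly from $\Z_n^m$ and sends node $i$ the vector
\[
Q_i=\mathbf r+i\,\be_f\in\Z_n^m .
\]
There are $k$ sub-queries $t=0,\dots,k-1$. In sub-query $t$, node $i$ sets
\[
v_i^\ell=Y_i^\ell\big[(Q_i)_\ell+t\big],\qquad\ell\in[m],
\]
and returns $\varphi(v_i)$. If all $m$ selected blocks are dummies, it returns nothing, and the user substitutes $\varphi(0)$.

\subsection{Proof of the upper bound in Theorem~\ref{th:one}}

\noindent{\em Decodability:} Fix $t$. For $\ell\ne f$, all nodes select the same block of file $\ell$, so its syndromes vanish. By Lemma~\ref{lem:align} the user learns the syndromes of $(v_i^f)_{i\in[n]}$. As $i$ varies, the index $r_f+i+t$ runs through $\Z_n$, so $v_i^f=0$ at $k$ known positions. The other $n-k$ columns of $\bH(\zeta^f)$ are independent, because the code is MDS. The user thus recovers every $v_i^f$. Block $s$ is read in this way from node $i\equiv s-r_f-t\pmod n$. Over the $k$ sub-queries these are $k$ distinct nodes, which determine the block.

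\noindent{\em Privacy:} For each value of $f$, the query $Q_i$ is uniform on $\Z_n^m$.

\noindent{\em cPoP:} In each sub-query a node is silent with probability $R^m$. Hence
\[
\cpop\le\frac{kn(1-R^m)(1+\varepsilon)w}{k(n-k)w}=(1+\varepsilon)\frac{1-R^m}{1-R}.
\]

\section{PIR Scheme Construction and Proof for $b\le n-k$}\label{sec:b}

\subsection{Construction}

Now a stripe of file $\ell$ corresponds to a polynomial $g$ of degree less than $k$, and node $i$ stores $\beta_i^\ell g(\zeta_i^\ell)$. Here $\beta_i^\ell\ne0$ and $\zeta^\ell\in\F^n$ is generic. Put $\omega_i^\ell=\prod_{j\ne i}(\zeta_i^\ell-\zeta_j^\ell)^{-1}$. Lagrange interpolation gives
\begin{equation}\label{eq:lagrange}
\sum_{i=1}^n\omega_i^\ell\,G(\zeta_i^\ell)=0\qquad\text{for every polynomial $G$ of degree at most }n-2 .
\end{equation}
Apply Lemma~\ref{lem:align} with $\nu=n$ and $\bH_{a,i}(z)=z_i^a$ for $0\le a<\tau$. Take $\alpha=\tau w$ and split each file into blocks $0,\dots,\tau-1$ of $w$ stripes.

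The queries are those of the star product scheme \cite{FGHK}, formed separately for each file. For every sub-query $t\in[k]$, file $\ell$ and block $s$, the user draws an independent uniform polynomial $r_{t,\ell,s}$ of degree less than $b$. Node $i$ receives the coefficients
\[
c_{i,t,\ell,s}=r_{t,\ell,s}(\zeta_i^\ell)+\begin{cases}1&\text{if }\ell=f\text{ and }i=s+t,\\0&\text{otherwise.}\end{cases}
\]
Note that $1\le s+t\le n-b$. In sub-query $t$, node $i$ returns $\varphi(v_i)$, where
\[
v_i^\ell=\frac{\omega_i^\ell}{\beta_i^\ell}\sum_{s=0}^{\tau-1}c_{i,t,\ell,s}\,Y_i^\ell[s].
\]

\subsection{Proof of the upper bound in Theorem~\ref{th:two}}

\noindent{\em Decodability:} Each product $z^a\,r_{t,\ell,s}(z)\,g(z)$ has degree at most $(\tau-1)+(b-1)+(k-1)=n-2$. By \eqref{eq:lagrange}, the random polynomials contribute nothing to any syndrome. So $\sigma_a^\ell=0$ for $\ell\ne f$, and Lemma~\ref{lem:align} gives the user
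\[
\sigma_a^f=\sum_{s=0}^{\tau-1}(\zeta_{s+t}^f)^a\,\frac{\omega_{s+t}^f}{\beta_{s+t}^f}\,Y_{s+t}^f[s],\qquad0\le a<\tau .
\]
This Vandermonde system yields $Y_{s+t}^f[s]$ for all $s$. After $k$ sub-queries the user has $k$ distinct fragments of every block.

\noindent{\em Privacy:} A uniform polynomial of degree less than $b$ takes independent uniform values at $b$ distinct points. The coefficients seen by any $b$ nodes are therefore jointly uniform, for each value of $f$.

\noindent{\em cPoP:} The download is at most $kn(1+\varepsilon)w$ and $L=k\tau w$, so $\cpop\le(1+\varepsilon)n/\tau$.

\section{Comparison to Fundamental Bounds}

\subsection{Bounds for all schemes}\label{sec:converse}

The lower bounds in Theorems~\ref{th:one} and~\ref{th:two} have the values familiar from the single-code setting. We prove them here because we need them for files with different codes.

\noindent{\em Lower bound in Theorem~\ref{th:one}:} This is the argument of \cite{BU}. Put
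\[
a_j=\sum_{i=1}^nH(A_i\mid Q_i,X^1,\dots,X^j).
\]
By privacy, each term is unchanged when we condition on a value of $f$. Condition on $f=j$. For any set $K$ of $k$ nodes,
\[
a_{j-1}\ge H(A\mid Q,X^1,\dots,X^{j-1})=L+H(A\mid Q,X^1,\dots,X^j)\ge L+\sum_{i\in K}H(A_i\mid Q_i,X^1,\dots,X^j).
\]
The last step holds because the contents of the nodes in $K$ are independent given $Q,X^1,\dots,X^j$. Averaging over $K$ gives $a_{j-1}\ge L+Ra_j$. Hence $D\ge a_0\ge L(1+R+\dots+R^{m-1})$.

For collusion we use the following lemma, which is needed again in the Appendix.

\begin{lemma}\label{lem:few}
Let $\mathcal F\subseteq[m]$ be nonempty, let $Z$ denote the files outside $\mathcal F$, and condition on $f\in\mathcal F$. For every set $S$ of $k+b-1$ nodes,
\[
I(A_S;X^f\mid Q,f,Z)\le kD/|\mathcal F| .
\]
\end{lemma}

\begin{proof}
Choose $K\subseteq S$ with $|K|=k$. The file $X^f$ is equivalent to $(Y_j^f)_{j\in K}$, and $Y_j^f$ is independent of $(Y_{K\setminus j},Q,f,Z)$. The chain rule therefore gives
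\[
I(A_S;X^f\mid Q,f,Z)\le\sum_{j\in K}I(A_S;Y_j^f\mid Y_{K\setminus j},Q,f,Z).
\]
In term $j$ the answers of $K\setminus j$ are known, so $S$ may be replaced by $T=S\setminus(K\setminus j)$, which has $b$ elements. For given $(Q,f)$ the term depends only on $(Q_T,f)$, and $Q_T$ is independent of $f$. So the term equals
\[
\frac1{|\mathcal F|}\sum_{\ell\in\mathcal F}I(A_T;Y_j^\ell\mid Y_{K\setminus j},Q_T,Z).
\]
The fragments $Y_j^\ell$, $\ell\in\mathcal F$, are independent under this conditioning. Hence the sum is at most $H(A_T\mid Q_T)\le D$.
\end{proof}

\noindent{\em Lower bound in Theorem~\ref{th:two}:} With $\mathcal F=[m]$ we get $L=I(A;X^f\mid Q,f)\le kD/m+\sum_{i\notin S}D_i$. Averaging over $S$ gives $L\le(k/m+\tau/n)D$.

\subsection{Bounds for linear schemes}\label{sec:linear}

Fix $(f,Q)$ in a linear scheme. The answers are linear in the data and determine $X^f$. So there are matrices $E_i\in\F^{L\times\rho_i}$, depending on $(f,Q)$, with
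\[
X^f=\sum_iE_iA_i ,
\]
where we identify $\F^L$ with $\F^\alpha\otimes\F^k$. Let $d_i$ be the column of $Q_i$ that belongs to stripe $s$ of file $\ell$. Comparing the coefficients of that stripe gives an identity of $L\times k$ matrices:
\begin{equation}\label{eq:dec}
\sum_{i=1}^nE_id_i(\lambda_i^\ell)^T=\begin{cases}\be_s\otimes I_k&\text{if }\ell=f,\\0&\text{if }\ell\ne f.\end{cases}
\end{equation}
Both proofs below use the codes close to $\Lambda^f$ to show that the left side, with $\ell=f$ and the $d_i$ free, is a linear map of large rank.

For subspaces $V,V'$ write $\dim(V\mid V')=\dim(V+V')-\dim V'$. Any subspaces $V_1,\dots,V_r$ of $\F^\rho$ satisfy
\begin{equation}\label{eq:span}
\sum_{t=1}^r\dim\Big(V_t\ \Big|\ \sum_{s\ne t}V_s\Big)\le\sum_{t=1}^r\dim\Big(V_t\ \Big|\ \sum_{s<t}V_s\Big)\le\rho .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:linear}(i)]
Keep exactly $m_0$ files for each matrix of $\mathcal G$ and no others. Then $\Lambda=\Lambda^f$ is uniform on $\mathcal G$. Call its columns $\lambda_i$. Fix a set $T$ of $b-1$ nodes and let $S=[n]\setminus T$. For $\Gamma\in\mathcal G$, let $Q_{i,\Gamma}$ consist of the $m_0\alpha$ columns of $Q_i$ that belong to files stored under $\Gamma$. Define
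\[
N_\Gamma=\bigcap_{i\in T}\ker Q_{i,\Gamma}\subseteq\F^{m_0\alpha},\qquad V_{j,\Gamma}=Q_{j,\Gamma}N_\Gamma\quad(j\in S).
\]
For fixed $j$, the whole family $(V_{j,\Gamma})_\Gamma$ is a function of $Q_{T\cup\{j\}}$, and so is independent of $f$. Let
\[
\Phi:\bigoplus_{j\in S}\F^{\rho_j}\to\F^{L\times k},\qquad\Phi(d)=\sum_{j\in S}E_jd_j\lambda_j^T .
\]

\emph{The wanted code.} Let $U=\sum_{j\in S}E_jV_{j,\Lambda}$. For $x\in N_\Lambda$, let $x_f\in\F^\alpha$ be the part of $x$ that belongs to file $f$. By \eqref{eq:dec},
\[
\sum_{j\in S}E_jQ_{j,\Lambda}x\,\lambda_j^T=x_f\otimes I_k,
\]
so $U$ contains $x_f\otimes\F^k$. The projections of $N_\Lambda$ onto its $m_0$ files have total dimension at least $\dim N_\Lambda\ge m_0\alpha-\sum_{i\in T}\rho_i$. Given $Q_T$ and $\Lambda$, the index $f$ is uniform among these files. Therefore
\begin{equation}\label{eq:U}
\E\dim U\ge L-kD/m_0 .
\end{equation}

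\emph{Its neighbours.} For $a\in[k]$ and $j\in S$, let $W_{a,j}$ be the sum of the spaces $V_{j,\Gamma}$ over all $\Gamma\in\mathcal G$ that differ from $\Lambda$ exactly in entry $(a,j)$. Take such a $\Gamma$, with $j$th column $\lambda_j+c\,\be_a$, where $c\neq0$. For $x\in N_\Gamma$ put $d_i=Q_{i,\Gamma}x$. No file under $\Gamma$ is wanted, so \eqref{eq:dec} gives
\[
\Phi(d)=-c\,E_jd_j\be_a^T .
\]
Thus the image of $\Phi$ contains $u\,\be_a^T$ for every $u\in\sum_{j\in S}E_jW_{a,j}$. Different $a$ give different columns, and so
\begin{equation}\label{eq:rank}
\sum_{j\in S}\rho_j\ge\rank\Phi\ge k\dim U-\sum_{a\in[k]}\sum_{j\in S}\dim(V_{j,\Lambda}\mid W_{a,j}).
\end{equation}

\emph{Averaging.} The $k\times n$ matrices split into $q^{kn-1}$ lines along which only entry $(a,j)$ varies. Apply \eqref{eq:span} to the members of $\mathcal G$ on each line. Since $\Lambda$ is uniform on $\mathcal G$ and independent of $Q_{T\cup\{j\}}$,
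\[
\E\dim(V_{j,\Lambda}\mid W_{a,j})\le\frac{q^{kn-1}}{|\mathcal G|}D_j\le\frac{2D_j}q .
\]
Together with \eqref{eq:U} and \eqref{eq:rank}, this gives $\sum_{j\in S}D_j\ge kL-(k^2/m_0+2k/q)D$. The average of the left side over $T$ is $\frac{n-b+1}nD$, and the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:linear}(ii)]
Keep one file for each permutation $\sigma$ of $[n]$. In that file, node $i$ uses column $\sigma(i)$ of $\Lambda$. Let $\pi$ be the permutation of the wanted file, and let $g_i$ be column $\pi(i)$ of $\Lambda$. Let $V_{j,\sigma}$ be the span of the columns of $Q_j$ that belong to file $\sigma$, and put $\Phi(d)=\sum_{i=1}^nE_id_ig_i^T$.

Let $\gamma,r,s$ be positive integers with $\gamma+rs\le k$. Independently of $(f,Q)$, choose uniformly at random disjoint sets of nodes $J,G_1,\dots,G_s$ with $|J|=\gamma$ and $|G_a|=r$, and a uniform element $t_a$ of each $G_a$. By the MDS property there is a $k\times s$ matrix $C$ with
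\[
g_l^TC=\be_a^T\quad(l\in G_a\setminus\{t_a\}),\qquad g_l^TC=0\quad(l\in J\cup\{t_1,\dots,t_s\}).
\]

Fix $a\in[s]$ and $j\in J$, and write $t=t_a$. For $l\in G_a$ define $\sigma_l=\pi\circ(j\ t)\circ(j\ l)$. Then $\sigma_t=\pi$. For $l\ne t$, file $\sigma_l$ puts the columns $g_l,g_t,g_j$ on the nodes $j,l,t$ respectively, and agrees with $\pi$ elsewhere. If $d$ is the tuple of query columns of one of its stripes, then by \eqref{eq:dec}
\[
E_jd_jg_l^T+E_ld_lg_t^T+E_td_tg_j^T=-\sum_{i\notin\{j,l,t\}}E_id_ig_i^T\in\operatorname{im}\Phi .
\]
Multiplying on the right by $C$ leaves $E_jd_j\be_a^T$. Put $W_{a,j}=\sum_{l\in G_a\setminus\{t\}}V_{j,\sigma_l}$. As in \eqref{eq:rank}, we obtain
\[
\sum_{i=1}^n\rho_i\ge\rank\Phi\ge s\dim\sum_{j\in J}E_jV_{j,\pi}-\sum_{a\in[s]}\sum_{j\in J}\dim(V_{j,\pi}\mid W_{a,j}).
\]

By \eqref{eq:dec}, the $n$ spaces $E_iV_{i,\pi}$ span $\F^L$. Choose a basis from their union. Each basis vector comes from a node that lies in $J$ with probability $\gamma/n$, so the first dimension has mean at least $\gamma L/n$. Next, condition on the sets and fix $a$ and $j\in J$. The permutation $\pi\circ(j\ t)$, the element $t$ and the query $Q_j$ are mutually independent. So, given $Q_j$ and the list $(\sigma_l)_{l\in G_a}$, the wanted permutation is a uniform member of the list. By \eqref{eq:span}, $\E\dim(V_{j,\pi}\mid W_{a,j})\le D_j/r$. Averaging over the sets,
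\[
D\ge\frac{s\gamma}n\Big(L-\frac Dr\Big),\qquad\text{that is,}\qquad\frac1{\cpop}\le\frac n{s\gamma}+\frac1r .
\]
If $k\le6\sqrt n$, the claim follows from $\cpop\ge1$. Otherwise $\sqrt n>6$, and we take $\gamma=\lceil k/2\rceil$, $s=\lfloor\sqrt n\rfloor\ge\frac67\sqrt n$ and $r=\lfloor k/(2\sqrt n)\rfloor\ge\frac38k/\sqrt n$. Then $\gamma+rs\le k$ and $1/\cpop\le(\frac73+\frac83)\sqrt n/k<6\sqrt n/k$.
\end{proof}

\section{Conclusion}

Over large fields, files that were encoded independently with generic codes need not be re-encoded for private retrieval. Without collusion their price of privacy approaches that of a single MDS code, for every number of files. With collusion the same holds for GRS codes with generic evaluation points, in the limit of many files. Both statements fail for linear schemes, by a factor that is unbounded in $n$.

Three questions remain. First, a generic point of $\F^\nu$ exists only if $q\ge2^{\Delta^\nu}$. Example~\ref{ex:intro} shows that byte-sized symbols already help for short codes, but we do not know the field size needed in general. Second, Theorem~\ref{th:special} does not determine the price for the worst choice of codes. Third, for $b\ge2$ our nonlinear scheme covers only GRS codes.

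\section{Appendix}

\subsection{Proof of Theorem~\ref{th:linear}(iii)}

Let $\mathbb K$ be a finite extension of $\F$. Grouping $[\mathbb K:\F]$ stripes into one, we may regard the files as stored over $\mathbb K$ under the same matrices. A scheme that is linear over $\mathbb K$ is then linear over $\F$. For matrices $E_i\in\mathbb K^{(n-b)\times k}$ and vectors $d_i\in\mathbb K^k$, put
\[
\Phi^\ell(d)=\sum_{i=1}^nE_id_i(\lambda_i^\ell)^T\in\mathbb K^{(n-b)\times k}.
\]
Restrict $\Phi^\ell$ to tuples supported on a set $S$ of $n-b$ nodes. This is a map between spaces of equal dimension, and its determinant is a nonzero polynomial in the entries of the $E_i$. To see this, identify both $S$ and the row indices with $\Z_{n-b}$, and let $E_i$ have columns $\be_{i+1},\dots,\be_{i+k}$. Each row of $\Phi^\ell(d)$ is then a combination of $k$ distinct vectors $(\lambda_i^\ell)^T$ with its own $k$ coefficients, so the map is bijective. (A similar specialization is used in \cite[Lemma III.2]{SZ}.) There are finitely many pairs $(\ell,S)$. So, for large $\mathbb K$, one choice of the $E_i$ makes all these restrictions bijective.

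Give each file $n-b$ stripes over $\mathbb K$. In sub-query $a\in[k]$, for each file $\ell$ and stripe $s$, the user independently picks a uniform solution $d$ of $\Phi^\ell(d)=\be_s\be_a^T$ if $\ell=f$, and of $\Phi^\ell(d)=0$ otherwise. It uses $d_i$ as the corresponding column of $Q_i$. Any values of $d_i$ on $b$ nodes extend to exactly one solution, so those nodes see uniform queries. The vector $\sum_iE_iA_i$ lists the $a$th symbol of each stripe of $X^f$. Each sub-query downloads $kn$ symbols and delivers $n-b$, as claimed. \hfill$\square$

\begin{remark}
Since $\frac{kn}{n-b}\le\frac{b+\delta k}\delta$, this also gives the price in \cite[Theorem 3]{TGR}. We have not used the privacy argument given there. It takes the matrix $[-P_1^T\ \cdots\ -P_\delta^T\ \ I]$ to be MDS, which fails for $\delta\ge2$ and $b>k$, because the blocks $P_j^T$ share one column space of dimension $k$.
\end{remark}

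\subsection{Proof of Theorem~\ref{th:special}}

Call the files with coefficient $\zeta$ type $1$ and the others type $2$. Let $Z_t$ denote the files that are not of type $t$. Write $\mathcal C=(Q,f,X^f)$ and define
\[
\eta_{ij}=H(A\mid A_i,A_j,\mathcal C),\qquad h_i^t=H(A_i\mid Z_t,\mathcal C).
\]

\noindent{\em Two estimates:} We have $H(A\mid A_i,A_j,Q,f)=H(X^f\mid A_i,A_j,Q,f)+\eta_{ij}$, and the left side is at most $D-D_i-D_j$. Lemma~\ref{lem:few} with $\mathcal F=[m]$ gives
\begin{equation}\label{eq:eta}
\eta_{ij}\le D-D_i-D_j-L+2D/m .
\end{equation}
Next let $\bar h_i^t=H(A_i\mid Z_t,Q_i)$. By privacy, this is unchanged when we condition on $f$ having type $t$. Lemma~\ref{lem:few}, applied to the files of type $t$ with $S=\{3,4\}$, gives $L\le4D/m+\bar h_1^t+\bar h_2^t$. The same holds with the two pairs of nodes exchanged. Moreover,
\[
\bar h_i^t-h_i^t=\frac1m\sum_{\ell=1}^mI(A_i;X^\ell\mid Z_t,Q_i)\le D_i/m .
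\]
Hence
\begin{equation}\label{eq:h}
\sum_{i=1}^4h_i^t\ge2L-9D/m,\qquad t=1,2 .
\end{equation}

\noindent{\em Five coupled databases:} Write the whole data as $(x,y)$ with $x,y\in\F^{m\alpha}$. The nodes hold $x$, $y$, $x+y$ and $x+\Gamma y$, where $\Gamma$ multiplies coordinates of type $1$ by $\zeta$ and those of type $2$ by $-1$. Let $d\in\F^{m\alpha}$ be zero on file $f$ and uniform elsewhere, and independent of $(Q,x,y)$ given $f$. Consider
\[
\xi_0=(x,y),\quad\xi_1=(x+d,y),\quad\xi_2=(x,y+d),\quad\xi_3=(x+d,y+d),\quad\xi_4=(x+d+\Gamma d,y).
\]
Given $\mathcal C$, each $\xi_j$ has the same distribution as the true data. Let $A_i(\xi_j)$ be the answer of node $i$ to $Q_i$ when the data is $\xi_j$.

Start from $W=(A_1(\xi_0),A_1(\xi_1),A_2(\xi_0))$ and reveal four more answers in the order shown. In each row, two answers on the same database are already known, because the nodes concerned hold the same content as in an earlier database.
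\begin{center}
\begin{tabular}{|c|c|c|}\hline
revealed & already known & added entropy, given $\mathcal C$\\\hline
$A_3(\xi_1)$ & $A_1(\xi_1)$,\quad $A_2(\xi_1)=A_2(\xi_0)$ & $\le\eta_{12}$\\
$A_2(\xi_2)$ & $A_1(\xi_2)=A_1(\xi_0)$,\quad $A_3(\xi_2)=A_3(\xi_1)$ & $\le\eta_{13}$\\
$A_4(\xi_3)$ & $A_1(\xi_3)=A_1(\xi_1)$,\quad $A_2(\xi_3)=A_2(\xi_2)$ & $\le\eta_{12}$\\
$A_1(\xi_4)$ & $A_2(\xi_4)=A_2(\xi_0)$,\quad $A_4(\xi_4)=A_4(\xi_3)$ & $\le\eta_{24}$\\\hline
\end{tabular}
\end{center}
Thus $H(A_1(\xi_4)\mid W,\mathcal C)\le2\eta_{12}+\eta_{13}+\eta_{24}$.

For a lower bound, let $d'$ be the type $1$ part of $d$. The vector $d+\Gamma d$ is $(1+\zeta)d'$ on type $1$ and zero on type $2$, so $\xi_4$ is a function of $(\xi_0,d')$. Therefore
\begin{align*}
H(A_1(\xi_4)\mid W,\mathcal C)&\ge H(A_1(\xi_4),A_1(\xi_1)\mid\xi_0,\mathcal C)-D_1\\
&\ge H(A_1(\xi_4)\mid\xi_0,\mathcal C)+H(A_1(\xi_1)\mid d',\xi_0,\mathcal C)-D_1\\
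&=h_1^1+h_1^2-D_1 .
\end{align*}
Indeed, in the first entropy the content of node $1$ is freshly uniform on the unwanted files of type $1$, since $1+\zeta\ne0$, and is known elsewhere. In the second it is freshly uniform on the unwanted files of type $2$ and known elsewhere. We conclude that
\begin{equation}\label{eq:five}
h_1^1+h_1^2-D_1\le2\eta_{12}+\eta_{13}+\eta_{24}.
\end{equation}

\noindent{\em Symmetry:} For $c\notin\{0,1\}$, the form $(x,y,x+y,x+cy)$ is preserved by the node permutations $(12)(34)$ and $(13)(24)$, up to rescaling fragments and changing the basis of the file. The substitutions are $(x',y')=(cy,x)$ and $(x',y')=(c(x+y),-(x+cy))$. So \eqref{eq:five} holds after relabelling the nodes by any of the four elements of the group that these permutations generate. This group moves each node to each position exactly once. Adding the four inequalities and using \eqref{eq:eta} and \eqref{eq:h},
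\[
4L-\frac{18D}m-D\le4\Big(2D-4L+\frac{8D}m\Big).
\]
This is $20L\le(9+50/m)D$. \hfill$\square$

\end{document}
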